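# MPCC over Symmetric Cones: Strong Stability of M-stationary Points with at Most $n$ Active Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mathematical programs with complementarity constraints (MPCC) over a symmetric cone, which include second-order cone and semidefinite complementarity constraints. We characterize algebraically the strong stability, in Kojima's sense, of an M-stationary point at which the number $N$ of active constraints does not exceed the number $n$ of variables. No constraint qualification is assumed, and the bound $N\le n$ holds whenever MPCC-LICQ does. Under this bound, strong stability forces S-stationarity, and in each irreducible block one of the two biactive multipliers must be positive definite. The proof rests on a convexification theorem which holds, under the same bound, at the vertex of every closed semialgebraic cone with pointed convex hull. The bound is sharp: for $N=n+1$ we exhibit a strongly stable M-stationary point with a feasible direction of first order descent. Strong stability of a point together with its Lagrange vector is characterized without any bound.

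**Keywords** Conic complementarity constraints · M-stationarity · Strong stability · Symmetric cones · Convex relaxation

**Mathematics Subject Classification** 90C31 · 90C33 · 90C22 · 49J53

## 1 Introduction

Our subject is the conic mathematical program with complementarity constraints (MPCC)

$$\mathcal P^{\rm cc}(f,r,s):\quad \min_{x\in M[r,s]} f(x) \tag{1.1}$$

with

$$M[r,s]=\{x\in\mathbb R^n:\ r(x)\in K,\ s(x)\in K,\ \langle r(x),s(x)\rangle=0\}.$$

Here $K$ is the cone of squares of a Euclidean Jordan algebra $\mathbb V$, and $f:\mathbb R^n\to\mathbb R$ and $r,s:\mathbb R^n\to\mathbb V$ are of class $C^2$. Such a *symmetric cone* is a product of irreducible blocks, for example half-lines, Lorentz cones and cones of positive semidefinite matrices. The classical MPCC has $K=\mathbb R^l_+$. Nonpolyhedral cones arise from bilevel programs with a conic lower level and from rank constraints [5].

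Following Kojima [16], a stationary point is *strongly stable* if every $C^2$-small perturbation of the program has a locally unique stationary point, and this point tends to the given one as the perturbation tends to zero.

For $K=\mathbb R^l_+$, Günzel, Hernández Escobar and Rückmann [10] characterized strongly stable M-stationary points under the Linear Independence constraint qualification (MPCC-LICQ). They are the S-stationary points at which no biactive index has two vanishing multipliers and Kojima's condition holds for a relaxed program. The argument in [10] isolates one biactive pair and then computes in the plane. A nonpolyhedral block cannot be split in this way, and its limiting normal cone is much more complicated [5, 26].

We prove three results. In them, $N$ is the number of active constraints, defined for (1.1) in (5.1). MPCC-LICQ implies $N\le n$.

First, we show that the phenomenon found in [10] has a general cause. Consider a constraint $F(x)\in D$ at a point with $F(\bar x)=0$, where $D\subset\mathbb R^N$ is a closed semialgebraic cone with pointed convex hull and $N\le n$. If $\bar x$ is a strongly stable M-stationary point, then replacing $D$ by its convex hull does not change the stationary points near $\bar x$ of any nearby program (Theorem 4.1). The proof uses no formula for the limiting normal cone.

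Second, we characterize strong stability for (1.1) when $N\le n$, without assuming a constraint qualification (Theorem 5.1). The obvious analogue of the multiplier condition in [10] would be positive definiteness of the *sum* of the two biactive multipliers. This is too weak: in each irreducible block *one of the two* must be positive definite. The remaining second order condition concerns an explicit quadratic form. Strongly stable pairs, consisting of a point and a Lagrange vector, are characterized for all $N$ (Corollary 5.1).

Third, the bound cannot be improved. For $N=n+1$ a strongly stable M-stationary point may admit first order descent (Example 5.3).

The closest earlier work is [10], whose main theorem is a special case of ours. Strong stability has also been studied for C-stationary points of the classical MPCC [13, 15], for cardinality and switching constraints [17, 24] and for generalized equations [11]. Other stability properties of M-stationary points are treated in [4].

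For programs over convex cones, stability of nondegenerate local minimizers is characterized in [2, 25]. See also [19] for stationary points of semidefinite programs and [9] for recent results on composite programs. For conic complementarity constraints, optimality conditions are given in [5, 18, 26] and a recent solution method in [23]. We know of no published characterization of strong stability for nonpolyhedral complementarity constraints.

Section 2 fixes the notation. Section 3 proves the version of Kojima's theorem that we need, and Section 4 proves the convexification theorem. Both are applied to (1.1) in Section 5. Section 6 comments on the scope of the results.

## 2 Notations and Basic Facts

All spaces are Euclidean with norm $|\cdot|$. We write $A^T$ for the adjoint of a linear map and $B(x,\delta)$ for a closed ball. For a ball $V$ and a $C^2$ mapping $F$, let $\|F\|^V$ be the largest of the norms of $F(x)$, $F'(x)$ and $F''(x)$ for $x\in V$.

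Let $D$ be a closed subset of a space $E$. A vector $v$ is a *regular normal* to $D$ at $y\in D$ if $\langle v,y'-y\rangle\le o(|y'-y|)$ for $y'\in D$. Put

$$\Gamma(D)=\operatorname{cl}\{(y,\lambda):\ y\in D,\ -\lambda \text{ is a regular normal to } D \text{ at } y\}.$$

Up to sign, this is the graph of the limiting normal cone.

For $C^2$ mappings $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to E$, let $P=\mathcal P^D(f,F)$ be the program of minimizing $f(x)$ subject to $F(x)\in D$. Its Lagrange function is $\mathbf L(x,\lambda)=f(x)-\langle\lambda,F(x)\rangle$. A point $x$ is *M-stationary* with *Lagrange vector* $\lambda$ if

$$\nabla_x\mathbf L(x,\lambda)=0,\qquad (F(x),\lambda)\in\Gamma(D). \tag{2.1}$$

The set of M-stationary points is $\Sigma(P)$. For $\bar P=\mathcal P^D(\bar f,\bar F)$ we put $\|P-\bar P\|^V=\|(f-\bar f,F-\bar F)\|^V$.

**Definition 2.1** (cf. [10, 16]) A point $\bar x\in\Sigma(\bar P)$ is *strongly stable* if some $\bar\delta>0$ has the following property. For each $\delta\in(0,\bar\delta]$ there is $\varepsilon>0$ such that, whenever $\|P-\bar P\|^{B(\bar x,\bar\delta)}\le\varepsilon$, the set $\Sigma(P)\cap B(\bar x,\bar\delta)$ is a singleton contained in $B(\bar x,\delta)$. A *strongly stable pair* $(\bar x,\bar\lambda)$ is defined likewise, counting the solutions $(x,\lambda)$ of (2.1) in balls around $(\bar x,\bar\lambda)$.

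A $C^2$ function on a ball extends to $\mathbb R^n$ with comparable norm. Hence $\bar\delta$ may be replaced by any smaller positive number, and the data need only be given near $\bar x$.

We call a closed cone $D$ *acute* if there is $d\in E$ with $\langle d,y\rangle\ge|y|$ for all $y\in D$. Equivalently, $C=\operatorname{conv}D$ is pointed. In this case $C$ is closed and $d$ is an interior point of the dual cone $C^*$. Put

$$\Delta=\{\lambda:\ (0,\lambda)\in\Gamma(D)\}.$$

**Lemma 2.1** *Let $D$ be an acute cone.*

1. *If $(y,\lambda)\in\Gamma(D)$, then $\langle y,\lambda\rangle=0$ and $(ty,\lambda)\in\Gamma(D)$ for all $t\ge0$. In particular, $\lambda\in\Delta$.*
2. *For $\lambda\in C^*$ we have $(y,\lambda)\in\Gamma(D)$ if and only if $y\in D\cap\lambda^\perp$. In particular, $C^*\subset\Delta$.*
3. *If $\lambda\in\Delta\setminus C^*$, then $(y,\lambda)\in\Gamma(D)$ for some $y\ne0$.*
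4. *We have $\Gamma(C)=\{(y,\lambda)\in C\times C^*:\langle y,\lambda\rangle=0\}$. If $\pi_C$ is the projection onto $C$, then $z\mapsto(\pi_Cz,\pi_Cz-z)$ is a homeomorphism from $E$ onto $\Gamma(C)$.*

*Proof* For regular normals and $t>0$, (1) follows by scaling. The general case follows by taking limits. In (2), every $y\in D\cap\lambda^\perp$ minimizes $\langle\lambda,\cdot\rangle$ over $D$.

The regular normals at $0$ form the closed set $-C^*$. So in (3) the vector $-\lambda$ is a limit of regular normals at nonzero points, and these points can be scaled to unit length. Statement (4) is Moreau's decomposition. □

The following facts on Euclidean Jordan algebras can be found in [7, Chapters II–IV]. We write $\circ$ for the product and $e$ for the unit, and we use $\langle a,b\rangle=\operatorname{tr}(a\circ b)$. The cone $K$ is self-dual, and the operators

$$L_ab=a\circ b,\qquad U_a=2L_a^2-L_{a^2}$$

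are self-adjoint. Moreover, $U_aK\subset K$, and $U_a^{-1}=U_{a^{-1}}$ if $a$ is invertible. For symmetric matrices, $a\circ b=(ab+ba)/2$ and $U_ab=aba$.

Each $a$ has a spectral decomposition $a=\sum a_ic_i$ with primitive idempotents $c_i$. The eigenvalues of $L_a$ are among the numbers $(a_i+a_j)/2$. We put $a^\dagger=\sum_{a_i\ne0}a_i^{-1}c_i$ and call $\sum_{a_i\neq0}c_i$ the *support* of $a$. If all $a_i$ are positive, then $a$ is *positive definite*.

For an idempotent $c$, the eigenspaces $\mathbb V(c,1)$ and $\mathbb V(c,0)$ of $L_c$ are subalgebras. If $a\in\mathbb V(c,1)$ and $b\in\mathbb V(c,0)$, then $a\circ b=0$ and $L_aL_b=L_bL_a$. If $a\in K$ has support $c$, then

$$\ker L_a=\mathbb V(c,0)=\operatorname{span}(K\cap a^\perp). \tag{2.2}$$

Finally, $\mathbb V$ is a product of simple algebras, its *blocks*. A simple algebra has three further properties:

- $\mathbb V(c,1)$ is simple for every idempotent $c\ne0$.
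- Idempotents of equal trace are conjugate under automorphisms.
- For primitive idempotents $a,b$ there is $y$ with $U_yb=a$.

**Lemma 2.2** *Let $a\in K$.*

1. *If $b\in K$, then $|a\circ b|^2\le|a|\,|b|\,\langle a,b\rangle$.*
2. *If $b\in\mathbb V$ and $a\circ b=0$, then $U_{b+h}a=U_ha$ for all $h\in\mathbb V$, and $\langle a,\Xi b\rangle=0$ for every derivation $\Xi$ of $\mathbb V$.*

*Proof* (1) The eigenvalues of $L_a$ lie in $[0,|a|]$, and $|b|b-b^2\in K$. Hence

$$|L_ab|^2\le|a|\langle L_ab,b\rangle=|a|\langle a,b^2\rangle\le|a|\,|b|\langle a,b\rangle.$$

(2) Let $c$ be the support of $a$. By (2.2), $b\in\mathbb V(c,0)$. Thus $U_ba=0$ and $U_{b+h}a-U_ha=2(L_bL_a-L_aL_b)h=0$. The last claim follows by taking the inner product of $\Xi c\circ b+c\circ\Xi b=0$ with $a$. □

## 3 Strong Stability for Programs over Convex Cones

In this section and the next we assume:

- $D$ is an acute cone in a space $E$ of dimension $N$, with $C$, $d$ and $\Delta$ as above.
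- $\bar P=\mathcal P^D(\bar f,\bar F)$, $\bar x\in\Sigma(\bar P)$ and $\bar F(\bar x)=0$.
- $\bar A=\bar F'(\bar x)$, $H_\lambda=\nabla_x^2\bar{\mathbf L}(\bar x,\lambda)$, and $\Lambda$ is the set of Lagrange vectors at $\bar x$.

We say that *LICQ* holds if $\bar A$ is onto. The *generalized Mangasarian–Fromovitz constraint qualification* (GMFCQ) holds if $\Delta\cap\ker\bar A^T=\{0\}$.

The first lemma does not require convexity of $D$. The necessity of conditions of Mangasarian–Fromovitz type goes back to [12], see also [11].

**Lemma 3.1**

1. *Under GMFCQ, $\Lambda$ is compact. If $O\supset\Lambda$ is open, $\delta>0$ is sufficiently small and $\|P-\bar P\|^{B(\bar x,\delta)}\le\delta$, then all Lagrange vectors of $P$ at points of $B(\bar x,\delta)$ lie in $O$.*
2. *Let $N\le n$ and let $\bar x$ be strongly stable. Then GMFCQ holds. Moreover, there are a ball $V$ around $\bar x$ and a $\|\cdot\|^V$-open neighborhood $\mathcal O$ of $\bar P$ such that each $P\in\mathcal O$ has exactly one M-stationary point $x(P)$ in $V$, and $x(\cdot)$ is continuous on $\mathcal O$.*

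*Proof* (1) All Lagrange vectors lie in the closed cone $\Delta$. Consider a sequence of them with $\delta\to0$. If it were unbounded, normalization would give a nonzero element of $\Delta\cap\ker\bar A^T$. So it is bounded, and its accumulation points lie in $\Lambda$.

(2) Suppose that $\nu\in\Delta\cap\ker\bar A^T$ and $|\nu|=1$. Since $N\le n$, there is $k\in\ker\bar A\setminus\{0\}$. Put $f=\bar f+\varepsilon\langle k,\cdot\rangle$ with small $\varepsilon>0$. Then $\nabla f(\bar x)\notin\operatorname{im}\bar A^T$, so the M-stationary point $x^*$ of $\mathcal P^D(f,\bar F)$ near $\bar x$ differs from $\bar x$.

Choose a smooth function $\chi$ which equals $1$ near $\bar x$ and $0$ near $x^*$, and put

$$F(x)=\bar F(x)+t\chi(x)\langle\nabla f(\bar x),x-\bar x\rangle\nu.$$

For every $t>0$ both $x^*$ and $\bar x$ are M-stationary for $\mathcal P^D(f,F)$, the latter with Lagrange vector $\nu/t$. For small $t$ this contradicts strong stability.

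So GMFCQ holds. By (1), we can choose $V$ and $\mathcal O$ such that $x(P)$ is unique and its Lagrange vectors are uniformly bounded. As $\Gamma(D)$ is closed, $x(\cdot)$ has a closed graph. It is therefore continuous. □

For a linear map $A:\mathbb R^n\to E$ and $\mu\in\Delta$ define

$$\bar P[A,\mu]=\mathcal P^D\big(\bar f+\langle A^T\mu-\nabla\bar f(\bar x),\cdot-\bar x\rangle,\ \bar F+(A-\bar A)(\cdot-\bar x)\big).$$

At $\bar x$ this program has constraint Jacobian $A$, Lagrange vector $\mu$ and Lagrangian Hessian $H_\mu$. In the situation of Lemma 3.1(2) let

$$\mathcal A=\{(A,\mu):\ \mu\in\Delta,\ \bar P[A,\mu]\in\mathcal O\}.$$

This set contains $\{\bar A\}\times\Lambda$ and is relatively open among the pairs with $\mu\in\Delta$.

For $\mu\in C^*$ put

$$C_\mu=C\cap\mu^\perp,\qquad J_\mu=\operatorname{span}C_\mu,\qquad T_\mu=\{\xi:\ \bar A\xi\in J_\mu\}.$$

Step 3 of the next proof is a conic counterpart of Robinson's result on symmetric normal maps [21].

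**Lemma 3.2** *Let $D=C$, let $N\le n$ and let $\bar x$ be strongly stable. For each $(A,\mu)\in\mathcal A$ the matrix $H_\mu$ is positive definite on*

$$Z(A,\mu)=\{\xi:\ A\xi\in J_\mu,\ H_\mu\xi\in\operatorname{im}A^T\}.$$

*Proof* Write $\bar P[A,\mu]=\mathcal P^C(f,F)$, $H=H_\mu$ and $Z=Z(A,\mu)$.

*Step 1.* We claim that

$$(A\xi_i,\omega_i)\in\Gamma(C_\mu),\ i=1,2,\qquad H\xi_1-A^T\omega_1=H\xi_2-A^T\omega_2 \tag{3.1}$$

implies $\xi_1=\xi_2$. Suppose not. For $t>0$ put $h_i=A\xi_i-\omega_i$ and

$$x_i=\bar x+t\xi_i,\qquad y_i=\pi_C(th_i-\mu),\qquad \lambda_i=y_i-th_i+\mu.$$

Then $(y_i,\lambda_i)\in\Gamma(C)$. The point $y_i/t$ minimizes $\frac12|y-h_i|^2+\langle\mu,y\rangle/t$ over $C$. As $t\downarrow0$ it therefore tends to the projection of $h_i$ onto $C_\mu$, which is $A\xi_i$. Hence

$$y_i-F(x_i)=o(t),\qquad \lambda_i=\mu+t\omega_i+o(t).$$

Since $|x_1-x_2|$ is proportional to $t$, there are affine maps $\ell_t\to0$ with $(F+\ell_t)(x_i)=y_i$. The vectors

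$$g_i=\nabla f(x_i)-(F'(x_i)+\ell_t')^T\lambda_i=t(H\xi_i-A^T\omega_i)-(\ell_t')^T\mu+o(t)$$

satisfy $g_i\to0$ and $g_1-g_2=o(t)$. So there are quadratic polynomials $q_t\to0$ with $\nabla q_t(x_i)=g_i$. For small $t$ the program $\mathcal P^C(f-q_t,F+\ell_t)$ lies in $\mathcal O$ and has the two stationary points $x_1,x_2$. This contradiction proves the claim.

*Step 2.* Let $A\xi=0$ and $H\xi=A^T\omega$. For $t\ge|\omega|$, the pairs $(\xi_1,\omega_1)=(0,td)$ and $(\xi_2,\omega_2)=(\xi,td+\omega)$ satisfy (3.1). Thus $\xi=0$. In other words, $A$ is injective on $Z$, and $H$ is nondegenerate on $\ker A$.

*Step 3.* Let $A$ be onto. By Step 2, $A$ maps $Z$ isomorphically onto $J_\mu$, and we may assume $J_\mu\neq\{0\}$. Define $G:J_\mu\to E$ by $H\xi=A^TGA\xi$ for $\xi\in Z$. We must show that the symmetric form $\langle Gy,y'\rangle$ is positive definite on $J_\mu$.

By Step 1, for each $\alpha\in E$ at most one $y$ satisfies

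$$(y,Gy-\alpha)\in\Gamma(C_\mu). \tag{3.2}$$

This is the first order condition for minimizing $\varphi_\alpha(y)=\frac12\langle Gy,y\rangle-\langle\alpha,y\rangle$ over $C_\mu$.

Let $\gamma$ be the minimum of $\langle Gy,y\rangle$ over $\{y\in C_\mu:\langle d,y\rangle=1\}$, attained at $y^*$. Then $y^*$ minimizes $\langle Gy,y\rangle-\gamma\langle d,y\rangle^2$ over $C_\mu$, so it solves (3.2) for $\alpha=\gamma d$. If $\gamma\le0$, then $y=0$ is a second solution. Hence $\gamma>0$, and every $\varphi_\alpha$ attains its minimum over $C_\mu$.

Now take $y^0$ in the relative interior of $C_\mu$ and $\alpha=Gy^0$. Then $y^0$ solves (3.2), so it is the unique minimizer of $\varphi_\alpha$. This gives positive definiteness on $J_\mu$.

*Step 4.* Let $A$ be arbitrary and $\xi\in Z\setminus\{0\}$. By Step 2, $\xi\notin\ker A$. Since $N\le n$, there is a linear map $B$ which maps $\ker A$ onto $(\operatorname{im}A)^\perp$ and vanishes on a complement of $\ker A$ containing $\xi$.

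For $\varepsilon>0$ the map $A'=A+\varepsilon B$ is onto, $A'\xi=A\xi$, and $\ker A'\subset\ker A$. Hence $\xi\in Z(A',\mu)$. For small $\varepsilon$, Step 3 applies to $(A',\mu)$ and gives $\xi^TH\xi>0$. □

The next theorem is modelled on Kojima's [16]. Unlike the results in [2, 25], it has to cover saddle points and the failure of LICQ. A quadratic form on $\{0\}$ is regarded as positive definite.

**Theorem 3.1** *Let $E=E_0\times\mathbb W$ and $D=C=\{0\}\times K_{\mathbb W}$, where $K_{\mathbb W}$ is the cone of squares of a Euclidean Jordan algebra $\mathbb W$. If $N\le n$, then $\bar x$ is strongly stable if and only if one of the following conditions holds.*

- *(a) LICQ holds and, for the unique $\lambda\in\Lambda$, the restrictions of $H_\lambda$ to $\ker\bar A$ and to $T_\lambda$ are nondegenerate and have the same number of negative eigenvalues.*
- *(b) LICQ fails, GMFCQ holds, and $H_\lambda$ is positive definite on $T_\lambda$ for every $\lambda\in\Lambda$.*

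*These conditions are sufficient for all $N$.*

*Proof* The inertia condition in (a) is equivalent to positive definiteness of $H_\lambda$ on $Z(\bar A,\lambda)$. Indeed, either property makes $H_\lambda$ nondegenerate on $\ker\bar A$, and then $T_\lambda$ is the $H_\lambda$-orthogonal direct sum of $\ker\bar A$ and $Z(\bar A,\lambda)$.

*Necessity.* Under LICQ, Lemma 3.2 gives (a). Otherwise GMFCQ holds by Lemma 3.1, and we fix unit vectors $\nu\in\ker\bar A^T$ and $k\in\ker\bar A$.

Let $(\bar A,\mu)\in\mathcal A$, and suppose that $\xi\in T_\mu\setminus\{0\}$ satisfies $\xi^TH_\mu\xi=0$. The map $A=\bar A+\varepsilon\nu(H_\mu\xi)^T$ has $A\xi=\bar A\xi$ and $A^T\nu=\varepsilon H_\mu\xi$. Thus $\xi\in Z(A,\mu)$, contrary to Lemma 3.2 for small $\varepsilon>0$. So $H_\mu$ is positive or negative definite on $T_\mu\supset\ker\bar A$. It remains to show that $k^TH_\lambda k>0$ for $\lambda\in\Lambda$.

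Move from $\lambda$ to $\lambda'=\lambda+\varepsilon d\in\operatorname{int}C^*$, with $\varepsilon>0$ small. Then move in direction $\nu$ until the boundary of $C^*$ is reached at a point $\mu$. This happens because $\nu\notin C^*$ by GMFCQ. All points of this path, paired with $\bar A$, lie in $\mathcal A$. Hence $k^TH_\lambda k$ and $k^TH_\mu k$ have the same sign.

Choose $y\in C_\mu\setminus\{0\}$. From $\langle\lambda',y\rangle>0$ we get $\langle\nu,y\rangle\ne0$, so $y\notin\operatorname{im}\bar A$. For $A=\bar A+\varepsilon' yk^T$ with small $\varepsilon'>0$ it follows that

$$\ker A=\ker\bar A\cap k^\perp,\qquad A(\ker\bar A)\subset J_\mu.$$

By counting dimensions, some nonzero $\xi\in\ker\bar A$ satisfies $H_\mu\xi\perp\ker A$. Then $\xi\in Z(A,\mu)$, and Lemma 3.2 gives $\xi^TH_\mu\xi>0$. So the common sign is positive, and (b) holds.

*Sufficiency: uniqueness.* We show that for some $\bar\delta>0$, each $P$ with $\|P-\bar P\|^{B(\bar x,\bar\delta)}\le\bar\delta$ has at most one stationary point in $B(\bar x,\bar\delta)$.

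Otherwise take a sequence of counterexamples $\mathcal P^C(f,F)$ with $\bar\delta\to0$, stationary points $x_1\ne x_2$ and Lagrange vectors $\lambda_i=(\eta_i,u_i)$. We suppress the sequence index. Write $F(x_i)=(0,w_i)$ and $\tau=|x_2-x_1|$. Along a subsequence, $\lambda_i\to\bar\lambda_i\in\Lambda$ and $(x_2-x_1)/\tau\to\xi$.

Expand $\mathbf L(x_2,\lambda_1)$ around $x_1$ and $\mathbf L(x_1,\lambda_2)$ around $x_2$. Adding the two expansions gives

$$\langle u_1,w_2\rangle+\langle u_2,w_1\rangle=-\tfrac12\tau^2\,\xi^T(H_{\bar\lambda_1}+H_{\bar\lambda_2})\xi+o(\tau^2).$$

Both terms on the left are nonnegative. So they are $O(\tau^2)$, and

$$\xi^T(H_{\bar\lambda_1}+H_{\bar\lambda_2})\xi\le0. \tag{3.3}$$

By Lemma 2.2(1), $u_1\circ w_1=0$ and

$$|u_1\circ(w_2-w_1)|^2\le|u_1|\,|w_2|\,\langle u_1,w_2\rangle=o(\tau^2),$$

because $w_2\to0$. The same estimate holds for $u_2$. Since $(F(x_2)-F(x_1))/\tau\to\bar A\xi$, equation (2.2) yields $\xi\in T_{\bar\lambda_1}\cap T_{\bar\lambda_2}$. Together with (3.3), this contradicts (b).

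In case (a) we have $\bar\lambda_1=\bar\lambda_2=\lambda$ and

$$F'(x_2)^T(\lambda_2-\lambda_1)/\tau=\nabla_x\mathbf L(x_2,\lambda_1)/\tau\to H_\lambda\xi.$$

As $F'(x_2)^T$ tends to the injective map $\bar A^T$, we get $H_\lambda\xi\in\operatorname{im}\bar A^T$. Thus $\xi\in Z(\bar A,\lambda)$, and (3.3) contradicts (a).

*Sufficiency: existence.* By Lemma 2.1(4), the solutions of (2.1) correspond to the zeros of

$$\Phi_P(x,z)=\big(\nabla_x\mathbf L(x,\pi_Cz-z),\ F(x)-\pi_Cz\big).$$

The equation $\Phi_{\bar P}=(\alpha,\beta)$ describes the program $\mathcal P^C(\bar f-\langle\alpha,\cdot\rangle,\bar F-\beta)$. In case (a), uniqueness and LICQ therefore make $\Phi_{\bar P}$ injective near $(\bar x,-\lambda)$. Its local degree is then $\pm1$. So $\Phi_P$ has a zero in any given neighborhood of this point once $P$ is close to $\bar P$.

In case (b), $\bar x$ is a strict local minimizer. Otherwise there are feasible points $x\to\bar x$ with $\bar f(x)\le\bar f(\bar x)$, $\tau=|x-\bar x|>0$ and $(x-\bar x)/\tau\to\xi$. For $\lambda\in\Lambda$ they satisfy

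$$0\ge\langle\lambda,\bar F(x)\rangle+\tfrac12\tau^2\xi^TH_\lambda\xi+o(\tau^2).$$

This gives $\bar A\xi\in C_\lambda$ and $\xi^TH_\lambda\xi\le0$, a contradiction.

Since $C$ is convex, GMFCQ is Robinson's constraint qualification. By his stability theorem [20], the distance from $\bar x$ to the feasible set of $P$ tends to zero as $P\to\bar P$. Hence the minimizers of $P$ over a fixed small ball tend to $\bar x$. The constraint qualification persists at these points, so they are stationary. □

## 4 Strong Stability for Programs over Nonconvex Cones

Now let the acute cone $D$ be semialgebraic or, more generally, *definable* in an o-minimal structure [6]. The *relaxed program* of $P=\mathcal P^D(f,F)$ is $P^{\rm rel}=\mathcal P^C(f,F)$.

**Definition 4.1** A vector $\lambda\in\Delta$ is *exact* if it has a neighborhood $O$ with

$$\Gamma(D)\cap(E\times O)=\Gamma(C)\cap(E\times O). \tag{4.1}$$

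In this case $\lambda\in C^*$, and $C\cap\mu^\perp\subset D$ for all $\mu\in C^*\cap O$.

We use the following standard facts [6].

- Definable sets have finite definable $C^1$ stratifications.
- Definable set-valued maps with nonempty values have definable selections.
- A definable map on a definable $C^1$ manifold is $C^1$ on an open dense subset.
- A definable subset of such a manifold with empty interior is nowhere dense.

We also use the projection formula of [1], applied to the indicator function of $D$. It provides a finite definable stratification of $D$ such that, for $(y,\lambda)\in\Gamma(D)$, the vector $\lambda$ is orthogonal at $y$ to the stratum containing $y$.

The next lemma is a real version of the argument behind projective biduality [8, Chapter 1].

**Lemma 4.1** *Every nonempty definable set $X\subset\Delta$ has a nonempty relatively open subset $S$ which is a $C^1$ manifold with the following property. If $\mu\in S$ and $(y,\mu)\in\Gamma(D)$, then $y$ is orthogonal to $S$ at $\mu$.*

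*Proof* A stratum $S_1$ of $X$ of maximal dimension is open in $X$. Let $Y$ be the definable set of those $\mu\in S_1$ for which some $y$ with $(y,\mu)\in\Gamma(D)$ is not orthogonal to $S_1$ at $\mu$.

Suppose that $Y$ has interior points in $S_1$. Then, on a nonempty open subset, such vectors $y=y(\mu)$ can be selected so that $y(\cdot)$ is $C^1$ and takes values in a single stratum of $D$. Differentiate $\langle y(\mu),\mu\rangle=0$ in a direction $\dot\mu$ tangent to $S_1$. By the projection formula,

$$\langle y(\mu),\dot\mu\rangle=-\langle y'(\mu)\dot\mu,\mu\rangle=0.$$

This contradicts the choice of $y(\mu)$. So $Y$ is nowhere dense, and we take $S=S_1\setminus\operatorname{cl}Y$. □

We say that $\Gamma(D)$ is *thick* at $\mu\in\Delta$ if some continuous injective map from a neighborhood of the origin of $\mathbb R^n\times E$ into $\mathbb R^n\times\Gamma(D)$ sends the origin to $(\bar x,0,\mu)$.

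**Lemma 4.2** *Let $\lambda\in\Delta$. If $\Gamma(D)$ is thick at every $\mu\in\Delta$ near $\lambda$, then $\lambda$ is exact.*

*Proof* Let thickness hold on $\Delta\cap O$, where $O$ is an open ball around $\lambda$. Brouwer's theorem on invariance of domain, applied in $\mathbb R^n\times\mathcal M$, gives the following principle for each $\mu\in\Delta\cap O$.

(∗) If a topological $N$-manifold $\mathcal M\subset E\times E$ contains a neighborhood of $(0,\mu)$ in $\Gamma(D)$, then $\Gamma(D)$ contains a neighborhood of $(0,\mu)$ in $\mathcal M$.

Suppose that $X=(\Delta\cap O)\setminus C^*$ is nonempty. This set is open in $\Delta$, and so is the manifold $S\subset X$ from Lemma 4.1. The normal bundle

$$\mathcal M=\{(y,\mu):\ \mu\in S,\ y \text{ is orthogonal to } S \text{ at } \mu\}$$

is a topological $N$-manifold. It contains $\Gamma(D)\cap(E\times S)$, which is open in $\Gamma(D)$ by Lemma 2.1(1).

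Fix $\mu\in S$. By Lemma 2.1(3) there is $y\ne0$ with $(y,\mu)\in\Gamma(D)$. Then $(-ty,\mu)\in\mathcal M$, and (∗) gives $(-ty,\mu)\in\Gamma(D)$ for small $t>0$. Thus $y$ and $-y$ both lie in $D$, which is impossible for an acute cone.

Hence $\Delta\cap O\subset C^*$. By Lemma 2.1, $\Gamma(D)\cap(E\times O)$ is then contained in the topological $N$-manifold $\Gamma(C)$. A second application of (∗) shows that $\Gamma(D)$ contains every $(y,\mu)\in\Gamma(C)$ with $|y|$ and $|\mu-\lambda|$ small. Scaling removes the restriction on $y$, and (4.1) follows for a smaller ball. □

We can now prove the convexification theorem. Its prototype is [10, Theorem 4.2].

**Theorem 4.1** *Let $D$ be a definable acute cone, $\bar x\in\Sigma(\bar P)$, $\bar F(\bar x)=0$ and $N\le n$. The following statements are equivalent.*

- *(i) The point $\bar x$ is strongly stable for $\bar P$.*
- *(ii) GMFCQ holds, every $\lambda\in\Lambda$ is exact, and $\bar x$ is strongly stable for $\bar P^{\rm rel}$.*

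*In this case $\Sigma(P)$ and $\Sigma(P^{\rm rel})$ coincide in a fixed neighborhood of $\bar x$ for all $P$ near $\bar P$. The implication from (ii) to (i) holds for all $N$.*

*Proof* Assume first that GMFCQ holds and that all $\lambda\in\Lambda$ are exact. Then (4.1) holds for an open set $O\supset\Lambda$. Since $\Lambda\subset C^*\subset\Delta$, the relaxed program also satisfies GMFCQ and has the same Lagrange vectors at $\bar x$.

By Lemma 3.1(1), for $P$ near $\bar P$ all Lagrange vectors of $P$ and of $P^{\rm rel}$ at points near $\bar x$ lie in $O$. So the two programs have the same stationary points there. Hence $\bar x$ is strongly stable for $\bar P$ exactly when it is strongly stable for $\bar P^{\rm rel}$.

In view of Lemma 3.1(2), it remains to deduce from (i) that each $\lambda\in\Lambda$ is exact. Since $N\le n$, the surjective maps are dense. So there is a surjective $A$ such that $(A,\mu)\in\mathcal A$ for all $\mu\in\Delta$ near $\lambda$. Fix such a $\mu$ and write $\bar P[A,\mu]=\mathcal P^D(f,F)$.

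For small $(\alpha,\beta)\in\mathbb R^n\times E$, the program $\mathcal P^D(f-\langle\alpha,\cdot\rangle,F-\beta)$ has a unique M-stationary point $x(\alpha,\beta)$ in $V$. This point depends continuously on $(\alpha,\beta)$, and $x(0,0)=\bar x$. As $A$ is onto, its Lagrange vector $\mu(\alpha,\beta)$ is unique and continuous as well. The map

$$(\alpha,\beta)\mapsto\big(x(\alpha,\beta),\ F(x(\alpha,\beta))-\beta,\ \mu(\alpha,\beta)\big)\in\mathbb R^n\times\Gamma(D) \tag{4.2}$$

is injective, because its value determines $\beta$ and, through (2.1), also $\alpha$. Thus $\Gamma(D)$ is thick at $\mu$, and Lemma 4.2 applies. □

For pairs, no bound on $N$ is needed. Polyhedral instances of the following statement appear in [17, 24].

**Corollary 4.1** *Let $D$ be a definable acute cone, $\bar F(\bar x)=0$ and $\bar\lambda\in\Lambda$. The pair $(\bar x,\bar\lambda)$ is strongly stable if and only if LICQ holds and $\bar x$ is strongly stable.*

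*Proof* Under LICQ the Lagrange vector is locally a continuous function of the program and the stationary point. So the two notions agree, and we only have to derive LICQ from strong stability of the pair.

Since $\Gamma(D)$ is closed, the locally unique solution of (2.1) depends continuously on $P$ near $\bar P$. For $P=\bar P[\bar A,\mu]$ with $\mu\in\Delta$ near $\bar\lambda$, this solution is $(\bar x,\mu)$. The map (4.2) again shows thickness at $\mu$, and Lemma 4.2 gives $\bar\lambda\in C^*$.

Put $\mu=\bar\lambda+td\in\operatorname{int}C^*$ with small $t>0$. For every small $\nu\in\ker\bar A^T$, the pair $(\bar x,\mu+\nu)$ solves (2.1) for $\bar P[\bar A,\mu]$. Uniqueness forces $\nu=0$. □

## 5 Strong Stability for Conic Complementarity Constraints

We return to (1.1). This is the program $\mathcal P^\Omega(f,(r,s))$ with

$$\Omega=\{(a,b)\in K\times K:\ \langle a,b\rangle=0\}.$$

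Its Lagrange function is $\mathbf L^{\rm cc}=f-\langle\rho,r\rangle-\langle\sigma,s\rangle$. From now on, $\bar x$ is an M-stationary point of $\bar P=\mathcal P^{\rm cc}(\bar f,\bar r,\bar s)$, and we use the following notation.

- $\bar a=\bar r(\bar x)$ and $\bar b=\bar s(\bar x)$. For $\xi\in\mathbb R^n$, $u_\xi=\bar r'(\bar x)\xi$ and $v_\xi=\bar s'(\bar x)\xi$.
- $\bar c$ is $e$ minus the support of $\bar a+\bar b$. The *biactive algebra* is $\mathbb V_0=\mathbb V(\bar c,1)=\ker L_{\bar a+\bar b}$.
- $\Pi$ is the orthogonal projection onto $\mathbb V_0$, $K_0=K\cap\mathbb V_0$ and $\Omega_0=\Omega\cap(\mathbb V_0\times\mathbb V_0)$.

The blocks of $\mathbb V_0$ are its nonzero intersections with the blocks of $\mathbb V$. In the matrix case, $\mathbb V_0$ consists of the matrices supported on $\ker\bar a\cap\ker\bar b$.

Put $E=\mathbb V_0^\perp\times\mathbb V_0\times\mathbb V_0$. The *number of active constraints* is

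$$N=\dim E=\dim\mathbb V+\dim\mathbb V_0. \tag{5.1}$$

Define $R:\mathbb V\times\mathbb V\to E$ and $\bar A:\mathbb R^n\to E$ by

$$R(u,v)=(\bar b\circ u+\bar a\circ v,\ \Pi u,\ \Pi v),\qquad \bar A\xi=R(u_\xi,v_\xi).$$

The map $R$ is onto, since $L_{\bar a+\bar b}$ is invertible on $\mathbb V_0^\perp$. *MPCC-LICQ* means that $\bar A$ is onto. *GMFCQ* means that no nonzero $(\rho,\sigma)$ satisfies

$$((\bar a,\bar b),(\rho,\sigma))\in\Gamma(\Omega),\qquad \bar r'(\bar x)^T\rho+\bar s'(\bar x)^T\sigma=0.$$

For $K=\mathbb R^l_+$, the number $N$ and MPCC-LICQ have their usual meaning.

We start with a kind of instability that is caused by the curvature of $K$.

**Example 5.1** Let $\mathbb V$ be the algebra of symmetric $2\times2$ matrices, $x=(X,Y)$, $r(x)=X$ and $s(x)=Y$. For $w=(\cos\theta,\sin\theta)^T$ put

$$f_{\theta,\varepsilon}(x)=X_{22}+w^TYw+\tfrac12|X|^2+\tfrac12|Y|^2-\varepsilon\operatorname{tr}(X+Y).$$

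The origin is the unique minimizer for $\bar f=f_{0,0}$, and MPCC-LICQ holds. The multipliers $\rho=e_2e_2^T$ and $\sigma=e_1e_1^T$ lie in $K$, and their sum is positive definite. If $\mathbb V$ is replaced by the diagonal matrices, then the origin is strongly stable by [10, Theorem 4.3].

Now let $0<\varepsilon<\sin^2\theta$. The terms in $X$ are minimized over $K$ by $\varepsilon e_1e_1^T$. Feasible points near $(\varepsilon e_1e_1^T,0)$ have $Y=tyy^T$ with $t\ge0$ and a unit vector $y$ near $e_2$. The terms in $Y$ are then at least $t((w^Ty)^2-\varepsilon)\ge0$. So $(\varepsilon e_1e_1^T,0)$ is a local minimizer. By symmetry, so is $(0,\varepsilon(I-ww^T))$. Both points are M-stationary, and thus the origin is not strongly stable.

The next lemma reduces $\Omega$ to a cone, in the spirit of cone reducibility for convex sets [3].

**Lemma 5.1** *There is a $C^\infty$ map $\Theta$ from a neighborhood of $(\bar a,\bar b)$ to $E$ with the following properties.*

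1. *$\Theta(\bar a,\bar b)=0$ and $\Theta'(\bar a,\bar b)=R$.*
2. *$(a,b)\in\Omega$ if and only if $\Theta(a,b)\in\{0\}\times\Omega_0$.*
3. *Let $\lambda=(\eta,\rho_0,\sigma_0)\in\mathbb V_0^\perp\times K_0\times K_0$, and let $u,v\in\mathbb V$ satisfy*

$$\bar b\circ u+\bar a\circ v=0,\qquad \rho_0\circ\Pi u=0,\qquad\sigma_0\circ\Pi v=0. \tag{5.2}$$

*Then the second derivative of $\langle\lambda,\Theta\rangle$ at $(\bar a,\bar b)$ in direction $(u,v)$ equals*

$$2\langle\eta,u\circ v\rangle-2\langle U_u\rho_0,\bar a^\dagger\rangle-2\langle U_v\sigma_0,\bar b^\dagger\rangle.$$

*Proof* Let $\bar z=\bar a-\bar b$, and choose $\kappa>0$ below the moduli of all nonzero eigenvalues of $L_{\bar z}$. For $z=\sum z_ic_i$ near $\bar z$ put

$$p=\sum_{z_i>\kappa}z_ic_i,\qquad q=-\sum_{z_i<-\kappa}z_ic_i,\qquad c=\sum_{|z_i|<\kappa}c_i.$$

Each of $p,q,c,p^\dagger,q^\dagger$ has the form $g(L_z)e$ with $g$ analytic near the spectrum of $L_{\bar z}$. So each depends smoothly on $z$. At $\bar z$ we have $(p,q,c)=(\bar a,\bar b,\bar c)$.

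In each block, $c$ has the same trace as $\bar c$. Hence $c$ lies in the orbit of $\bar c$ under the compact Lie group of automorphisms of $\mathbb V$. A local section of the orbit map gives automorphisms $k_z$, smooth in $z$, with $k_{\bar z}=I$ and $k_zc=\bar c$. Writing $z=a-b$, define

$$\Theta=(\Theta_0,\Theta_1,\Theta_2)=\big((I-\Pi)k_z(a\circ b),\ \Pi k_za,\ \Pi k_zb\big).$$

*Proof of (2).* We have $k_zp,k_zq\in\mathbb V(\bar c,0)$ and $k_z(z-p+q)\in\mathbb V_0$. Therefore

$$k_za=k_zp+\Theta_1+h,\qquad k_zb=k_zq+\Theta_2+h \tag{5.3}$$

with one and the same $h\in\mathbb V_0^\perp$. Multiplying these two equations gives $\Theta_0=(I-\Pi)L_wh$, where

$$w=k_zp+k_zq+\Theta_1+\Theta_2+h$$

is close to $\bar a+\bar b$. Consequently,

$$h=O(|\Theta_0|). \tag{5.4}$$

Points of $\Omega$ satisfy $a\circ b=0$, hence $\Theta_0=0$. Whenever $\Theta_0=0$ we have $h=0$, and then (5.3) shows that $(a,b)\in\Omega$ is equivalent to $(\Theta_1,\Theta_2)\in\Omega_0$.

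*Proof of (1).* Along $(a,b)=(\bar a+tu,\bar b+tv)$ we have $k_z=I+t\Xi+O(t^2)$ with a derivation $\Xi$. Since $K_0$ spans $\mathbb V_0$, Lemma 2.2(2) gives $\Pi\Xi\bar a=\Pi\Xi\bar b=0$. Hence $\Theta=tR(u,v)+O(t^2)$.

*Proof of (3).* Along the same line, (5.2) gives

$$\Theta_0=t^2(I-\Pi)(u\circ v)+O(t^3).$$

By (5.3) and (5.4), $a-p=t\Pi u+O(t^2)$. Lemma 2.2(2) gives $\langle\rho_0,\Xi\Pi u\rangle=0$, so

$$\langle\rho_0,\Theta_1\rangle=\langle\rho_0,k_z(a-p)\rangle=t\langle\rho_0,u\rangle-\langle\rho_0,p\rangle+O(t^3).$$

Furthermore, $p=(\bar a-t\Pi u)+tu+O(t^2)$ and $\rho_0\circ(\bar a-t\Pi u)=0$. Using $p=U_pp^\dagger$ and Lemma 2.2(2) once more, we obtain

$$\langle\rho_0,p\rangle=\langle U_p\rho_0,p^\dagger\rangle=t^2\langle U_u\rho_0,\bar a^\dagger\rangle+O(t^3).$$

The computation for $\langle\sigma_0,\Theta_2\rangle$ is the same, with $b,q,v$ in place of $a,p,u$. □

The cone $D=\{0\}\times\Omega_0$ is semialgebraic and acute. Its convex hull is $C=\{0\}\times K_0\times K_0$. Put $\bar F=\Theta(\bar r,\bar s)$, so that $\bar F(\bar x)=0$ and $\bar F'(\bar x)=\bar A$.

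Since $\Theta$ is a submersion, the regular and the limiting normals to $\Omega$ are the images of those to $D$ under $(\Theta')^T$, see [22, Exercise 6.7]. In particular, the two meanings of GMFCQ agree. The Lagrange vectors $(\rho,\sigma)$ of $\bar P$ at $\bar x$ correspond bijectively to the Lagrange vectors $(\eta,\rho_0,\sigma_0)\in E$ of $\mathcal P^D(\bar f,\bar F)$ through

$$\rho=\rho_0+\bar b\circ\eta,\qquad\sigma=\sigma_0+\bar a\circ\eta. \tag{5.5}$$

We call $\rho_0=\Pi\rho$ and $\sigma_0=\Pi\sigma$ the *biactive multipliers*. The vector $-(\rho,\sigma)$ is a regular normal exactly when both lie in $K_0$. If such a Lagrange vector exists, then $\bar x$ is *S-stationary*.

The reduction also respects perturbations. Complete $\Theta$ to a local diffeomorphism $(\Theta,\tilde\Theta)$. A small perturbation $(r,s)$ of $(\bar r,\bar s)$ induces the small perturbation $\Theta(r,s)$ of $\bar F$. Conversely, a small perturbation $F$ of $\bar F$ is induced by $(\Theta,\tilde\Theta)^{-1}(F,\tilde\Theta(\bar r,\bar s))$. Hence strong stability for $\bar P$, of the point or of a pair, is equivalent to strong stability for $\mathcal P^D(\bar f,\bar F)$.

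**Definition 5.1** A pair $(\rho_0,\sigma_0)$ is *one-sided* if $\rho_0,\sigma_0\in K_0$ and, in each block of $\mathbb V_0$, at least one of the two is positive definite.

**Lemma 5.2** *For $D=\{0\}\times\Omega_0$, a vector $(\eta,\rho_0,\sigma_0)\in\Delta$ is exact if and only if $(\rho_0,\sigma_0)$ is one-sided.*

*Proof* Normal cones to products are products, and the factor $\{0\}$ is convex. So we may assume that $D=\Omega_0$ and that $\mathbb V_0$ is simple.

Let $(\rho_0,\sigma_0)$ be exact. Then both components lie in $K_0$. If neither is positive definite, there are primitive idempotents $a\perp\rho_0$ and $b\perp\sigma_0$ in $\mathbb V_0$. For $y\in\mathbb V_0$ near the unit $\bar c$, the pair $(\rho_0,U_{y^{-1}}\sigma_0)\in C^*$ is close to $(\rho_0,\sigma_0)$. It is orthogonal to $(a,U_yb)\in C$. Exactness gives $(a,U_yb)\in\Omega_0$, that is,

$$\langle a,U_yb\rangle=0.$$

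The left-hand side is a polynomial in $y$, so it vanishes on all of $\mathbb V_0$. This is impossible, because $U_yb=a$ for some $y$.

Conversely, suppose that $\sigma_0$, say, is positive definite. We verify (4.1) for the open set $O=\mathbb V_0\times\operatorname{int}K_0$. Let $(\rho,\sigma)\in O$, and let $-(\rho,\sigma)$ be a regular normal to $\Omega_0$ at $(a,b)$. Since $(a,tb)\in\Omega_0$ for all $t\ge0$, we get $\langle\sigma,b\rangle=0$, and so $b=0$. Since $K_0\times\{0\}\subset\Omega_0$, we also get $\rho\in K_0\cap a^\perp$. Taking limits yields $\Gamma(D)\cap(E\times O)\subset\Gamma(C)$.

On the other hand, every element of $\Gamma(C)\cap(E\times O)$ has $b=0$. So it lies in $\Gamma(D)$ by Lemma 2.1(2). □

For a Lagrange vector (5.5) with $\rho_0,\sigma_0\in K_0$, define the quadratic form

$$Q_{\rho\sigma}(\xi)=\xi^T\nabla_x^2\bar{\mathbf L}^{\rm cc}(\bar x,\rho,\sigma)\xi-2\langle\eta,u_\xi\circ v_\xi\rangle+2\langle U_{u_\xi}\rho_0,\bar a^\dagger\rangle+2\langle U_{v_\xi}\sigma_0,\bar b^\dagger\rangle$$

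and the subspace

$$T_{\rho\sigma}=\{\xi\in\mathbb R^n:\ (u_\xi,v_\xi)\text{ satisfies (5.2)}\}\supset\ker\bar A.$$

The last two terms of $Q_{\rho\sigma}$ have the form of the usual curvature terms of conic programming [3, 25].

**Theorem 5.1** *Let $K$ be a symmetric cone, and let $\bar x$ be an M-stationary point of $\bar P$ with $N\le n$. Then $\bar x$ is strongly stable if and only if (A) and one of (B1), (B2) hold.*

- *(A) For every Lagrange vector $(\rho,\sigma)$, the biactive multipliers $(\rho_0,\sigma_0)$ are one-sided.*
- *(B1) MPCC-LICQ holds and, for the unique Lagrange vector, the restrictions of $Q_{\rho\sigma}$ to $\ker\bar A$ and to $T_{\rho\sigma}$ are nondegenerate and have the same number of negative eigenvalues.*
- *(B2) MPCC-LICQ fails, GMFCQ holds, and $Q_{\rho\sigma}$ is positive definite on $T_{\rho\sigma}$ for every Lagrange vector.*

*These conditions are sufficient for all $N$.*

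*Proof* We have seen that $\bar P$ may be replaced by $\mathcal P^D(\bar f,\bar F)$. By Theorem 4.1 and Lemma 5.2, strong stability is equivalent to GMFCQ, (A) and strong stability for $\mathcal P^C(\bar f,\bar F)$.

Under GMFCQ and (A), the relaxed program satisfies GMFCQ and has the same Lagrange vectors $\lambda=(\eta,\rho_0,\sigma_0)$. We apply Theorem 3.1 to it with $\mathbb W=\mathbb V_0\times\mathbb V_0$. By (2.2), $T_\lambda=T_{\rho\sigma}$. By the chain rule and Lemma 5.1(3), $\xi^TH_\lambda\xi=Q_{\rho\sigma}(\xi)$ on this subspace. Thus (a) and (b) become (B1) and (B2).

Each of (B1) and (B2) implies GMFCQ, so the equivalence follows. The bound $N\le n$ was used only for necessity. □

Combining Theorem 5.1 with Corollary 4.1 gives a characterization for pairs.

**Corollary 5.1** *Let $K$ be a symmetric cone, and let $(\rho,\sigma)$ be a Lagrange vector at an M-stationary point $\bar x$ of $\bar P$. The pair $(\bar x,(\rho,\sigma))$ is strongly stable if and only if (A) and (B1) hold.*

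The next example shows that case (B2) occurs for every symmetric cone.

**Example 5.2** Let $x=(a,b)\in\mathbb V\times\mathbb V$ and $\bar f(x)=\operatorname{tr}a+\operatorname{tr}b+|x|^2$. Let $(\bar r,\bar s)$ be the orthogonal projection onto the hyperplane $\operatorname{tr}a=\operatorname{tr}b$. At $\bar x=0$ we have $N=n$, and MPCC-LICQ fails. The first equation in (2.1) gives $(\rho,\sigma)=((1+t)e,(1-t)e)$.

The set $\Omega$ is invariant under separate scalings of $a$ and $b$. Hence $\langle\rho,a\rangle=\langle\sigma,b\rangle=0$ on $\Gamma(\Omega)$. By Lemma 2.1(3), $(\alpha e,\beta e)\notin\Delta$ whenever $\alpha\beta<0$. So GMFCQ holds, and the Lagrange vectors are those with $|t|\le1$. All of them are one-sided, and $Q_{\rho\sigma}(\xi)=2|\xi|^2$. By Theorem 5.1, the origin is strongly stable.

Finally, we show that Theorems 4.1 and 5.1 fail for $N=n+1$.

**Example 5.3** Let $K=\{a\in\mathbb R^3:a_1\ge|(a_2,a_3)|\}$. We use the standard inner product, which is a multiple of the trace form. Let $n=5$, $\bar x=0$ and

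$$\bar f(x)=x_1+2x_2+x_3+2x_4,\qquad\bar r(x)=(x_1,x_2,x_5),\qquad\bar s(x)=(x_3,x_4,x_5).$$

Then $N=6$. The points $(t,-t,0,0,0)$, $t\ge0$, are feasible and have objective value $-t$. So the origin admits first order descent and is not S-stationary. We show that it is nevertheless a strongly stable M-stationary point.

If $\rho,\sigma\notin K$, then $-(\rho,\sigma)$ can be a regular normal to $\Omega$ only at points with $a\ne0$ and $b\ne0$. These points form the manifold

$$a=\tau\kappa(1,\cos\theta,\sin\theta),\qquad b=\tau(1-\kappa)(1,-\cos\theta,-\sin\theta) \tag{5.6}$$

with $\tau>0$ and $0<\kappa<1$. Put

$$\phi(\theta)=\langle\rho,(1,\cos\theta,\sin\theta)\rangle,\qquad \psi(\theta)=\langle\sigma,(1,-\cos\theta,-\sin\theta)\rangle.$$

The normals to this manifold are given by

$$\phi(\theta)=\psi(\theta)=\kappa\phi'(\theta)+(1-\kappa)\psi'(\theta)=0. \tag{5.7}$$

Hence every element of $\Gamma(\Omega)$ with $\rho,\sigma\notin K$ satisfies (5.6) and (5.7) for some $\tau\ge0$, $\kappa\in[0,1]$ and $\theta$. Conversely, every solution with $\tau\ge0$ and $0<\kappa<1$ gives an element of $\Gamma(\Omega)$.

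For $\rho=-\sigma=\pm(0,0,1)$ the system (5.7) has no solution. So GMFCQ holds, and the Lagrange vectors of nearby programs are bounded.

By the inverse function theorem, a perturbed map $(r,s)$ parametrizes a hypersurface $\{h=0\}\subset\mathbb R^6$, and the perturbed objective equals $g(r,s)$. Here $h$ is $C^2$-close to $a_3-b_3$, and $g$ is $C^2$-close to $a_1+2a_2+b_1+2b_2$. The first equation in (2.1) says that $(\rho,\sigma)=\nabla g+t\nabla h$ for some $t$, which is bounded. In particular, $\rho,\sigma\notin K$.

Thus we have to solve (5.7) and $h(a,b)=0$ for $(\tau,\kappa,\theta,t)$ in a compact set. Without perturbation, these equations read

$$1+2\cos\theta+t\sin\theta=0,\qquad 1-2\cos\theta+t\sin\theta=0,$$
$$2(1-2\kappa)\sin\theta+t\cos\theta=0,\qquad \tau\sin\theta=0.$$

They have exactly two solutions, $(0,\frac12,\pm\frac\pi2,\mp1)$, and the Jacobian is nonsingular at both. If we allow $\tau$ to take either sign, the perturbed system therefore also has exactly two solutions, and they are close to these.

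Their first components $\tau_\pm$ satisfy

$$0=h(0)+\tau_\pm(\pm1+o(1)).$$

If $h(0)\ne0$, then exactly one of $\tau_+,\tau_-$ is nonnegative. If $h(0)=0$, then both vanish and give the same point. In either case there is exactly one M-stationary point near the origin, and it tends to the origin with the perturbation.

## 6 Final Remarks

**Remark 6.1** For $K=\mathbb R^l_+$ all blocks are one-dimensional, and (A) is the multiplier condition of [10]. The three additional terms of $Q_{\rho\sigma}$ vanish on $T_{\rho\sigma}$, and (B1) is the inertia form [14] of Kojima's determinant condition. So we recover [10, Theorem 4.3].

For a general symmetric cone, the test under MPCC-LICQ needs only the eigenvalues of $\rho_0$ and $\sigma_0$ and two inertias. Without MPCC-LICQ, the limiting normal cone enters through (A) and GMFCQ. Explicit formulas for it are known for semidefinite and Lorentz cones [5, 26].

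**Remark 6.2** Theorem 4.1 does not use symmetry. Let $K\subset\mathbb R^m$ be a definable, closed, convex and pointed cone with interior points, such as the copositive or the exponential cone. The theorem applies to the constraint $K\ni r(x)\perp s(x)\in K^*$ at points with $r(\bar x)=s(\bar x)=0$, provided $2m\le n$. Strong stability then forces every Lagrange vector into $K^*\times K$.

Acuteness cannot be dropped. Consider minimizing $x_1^2+x_2$ over the union $D$ of the two coordinate axes. Near the Lagrange vector $(0,1)$, the graph $\Gamma(D)$ agrees with that of the first axis. So the origin is strongly stable, although it is not stationary for the relaxed program.

**Remark 6.3** We have not characterized strongly stable *points* with $N>n$. In this range, (A) and (B2) remain sufficient, and Corollary 5.1 shows that no *pair* is strongly stable. By Example 5.3, a characterization for $N>n$ has to include points that are not stationary for the convex relaxation.
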